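# Additive pre-stabilization in nonlinear robust MPC: a steady-state criterion and a lower bound for systems with constant input matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time robust model predictive control (MPC) scheme of Köhler, Soloperto, Müller and Allgöwer needs an additive feedback $u=\kappa(x)+v$ that makes the plant locally incrementally stable. A control contraction metric (CCM) only supplies a gain $K(x)$, which need not be a Jacobian. In this paper, we determine when this gap can be closed. We consider smooth systems with a constant input matrix and compact constraints, whose steady states are admissible and smoothly determined by the unactuated coordinates. A smooth additive design exceeds a given rate if and only if some state-dependent CCM does so with a gain that is integrable *along the steady states*. For one input, the only obstruction is a closed curve of steady states. For two inputs, there is no obstruction if the steady states form a disc. The constructed feedback is only guaranteed to work close to the nominal trajectory, and its gain can be large. Large gains cannot be avoided in general: for a rotor with speed and input bounds of size $\Omega$, a fixed CCM gain achieves rate one, whereas the least gain of a $C^1$ additive feedback with this rate is of order $\Omega$.

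## I. Introduction

### Motivation

Köhler, Soloperto, Müller and Allgöwer [1] obtain robust constraint satisfaction for nonlinear systems by adding one scalar tube state to a nominal MPC problem. In discrete time, their theory allows a general tracking feedback. In continuous time, they require the form $u=\kappa(x)+v$ [1, Ass. 9, Thm. 3], so that a piecewise constant $v$ remains a valid candidate after a disturbance. They point out that this is a stronger assumption [1, Rem. 14].

The restriction appears severe. A tracking feedback can use any state-dependent gain $K(x)$, while an additive feedback can only use a Jacobian $\mathrm D\kappa(x)$. This raises the question of how far the continuous-time result of [1] can be taken: which plants and contraction rates does it cover, and at what cost?

### Related work

CCMs [2] avoid integrability by integrating the gain along a curve from the nominal state to the measured state. Tube-based methods with this feedback can be found in [3], [4], and a recent variant without online geodesics in [5]. The resulting feedback is in general not additive.

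Static contracting feedbacks are known under structural conditions, such as a constant metric [6] or a strict-feedback form [7]. In [8], integrability is enforced through the parametrization of the design.

Integrability along the steady states is the classical condition of extended linearization [9], where it provides stability near the steady states. To the best of our knowledge, it has not been shown that this condition on a CCM gain suffices for contraction along all feasible trajectories.

Our construction borrows three ideas. Using the square of a fast oscillation is the mechanism of Kapitza's pendulum and of vibrational control [10]. Removing a defect one rank-one term at a time follows Nash [11]. Profiles with unit $L^2$ norm and small $L^1$ norm are used in intermittent convex integration [12].

### Contribution

We consider systems with a constant input matrix under a condition on the steady states (Assumption 1). The paper contains two main results.

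First, we convert any CCM gain that is integrable along the steady states into an additive feedback with the same rate. For sufficiently small disturbances, the tightening of linear constraints on the unactuated states is also preserved, to any prescribed accuracy. The feedback contains tall and thin ridges. Their quadratic effect supplies the non-integrable part of the gain, while their linear effect is small on average for every admissible input.

Second, we prove a lower bound for a rotor. Every $C^1$ additive feedback with rate at least one has an angle-dependent part whose amplitude is at least half the input bound. An explicit feedback attains the resulting order of the gain.

Section II gives the setup and Section III the construction. Section IV treats systems with one or two inputs. Section V proves the lower bound, and Section VI concludes the paper.

### Notation

We write $\|x\|_M^2=x^\top Mx$ and $\mathrm{He}(X)=X+X^\top$. The Jacobian is $\mathrm D$, the unit vectors are $e_i$, and smooth means $C^\infty$. A dot denotes the derivative along the nominal dynamics, so that $\dot M$ is a function of $(x,u)$.

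## II. Problem setup: additive feedback and contraction metrics

### A. Setup

We consider the nominal system

$$\dot x=f(x)+Bu,\qquad x=(y,\eta)\in\mathbb R^{n-m}\times\mathbb R^m,\qquad B=\begin{bmatrix}0\\ I_m\end{bmatrix},\tag{1}$$

with $f$ smooth and $1\le m<n$. Any constant input matrix of full column rank has this form in suitable coordinates. We set $A=\mathrm Df$ and write the unactuated dynamics as $\dot y=F(x)$.

The constraint set $\mathcal Z\subset\mathbb R^{n+m}$ is compact, and $\mathcal X$ is its projection on the state space. A trajectory is *feasible* if $(x,u)$ stays in $\mathcal Z$. Functions defined near $\mathcal X$ are extended to $\mathbb R^n$ by a cutoff when needed. The steady states are

$$\mathcal E=\{x\in\mathcal X\mid F(x)=0\}.$$

Each has a unique input $u_e(x)$ with $f(x)+Bu_e(x)=0$.

**Assumption 1.** Every $x\in\mathcal E$ satisfies $(x,u_e(x))\in\mathcal Z$. There is a smooth function $\eta_e$ such that $\eta=\eta_e(y)$ for all $(y,\eta)\in\mathcal E$.

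The second condition holds with $\eta_e=0$ whenever the actuated states are velocities that vanish at rest, as for the quadrotor in [1]. The set $\mathcal E$ may be empty.

### B. Local incremental stabilizability

The following definition restates [1, Ass. 9].

**Definition 1.** An *additive design of rate* $\rho_c>0$ consists of a feedback $\kappa:\mathbb R^n\to\mathbb R^m$, a function $V_\delta\ge0$ that is continuous in its first argument and vanishes on the diagonal, and positive constants such that

$$c_{\delta,l}\|x-z\|^2\le V_\delta(x,z)\le c_{\delta,u}\|x-z\|^2,\tag{2a}$$

$$\|\kappa(x)-\kappa(z)\|^2\le\kappa_{\max}V_\delta(x,z),\qquad \tfrac{d}{dt}V_\delta(x,z)\le-2\rho_cV_\delta(x,z),\tag{2b}$$

whenever $(z,\kappa(z)+v)\in\mathcal Z$ and $V_\delta(x,z)\le\delta_{\rm loc}$. Here $x$ and $z$ follow (1) with the inputs $\kappa(x)+v$ and $\kappa(z)+v$. The design is *smooth* if $\kappa$ and $V_\delta$ are smooth.

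These inequalities apply whenever $c_{\delta,u}\|x-z\|^2<\delta_{\rm loc}$. Otherwise, $V_\delta(\cdot,z)$ would equal $\delta_{\rm loc}$ somewhere on the segment from $z$ to $x$, contradicting (2a).

For $\lambda>0$, define

$$\mathcal L(M,J)=\dot M+\mathrm{He}(MJ)+2\lambda M .$$

**Definition 2.** Smooth functions $M(x)\succ0$ and $K(x)$ form a *CCM pair of rate* $\lambda$ if

$$\mathcal L(M,A+BK)\prec0\quad\text{on }\mathcal Z.\tag{3}$$

By compactness, (3) survives uniformly small changes of $K$ and small increases of $\lambda$. The following standard fact relates the two definitions.

**Proposition 1.** If $(M,\mathrm D\kappa)$ is a CCM pair of rate $\lambda$, then $\kappa$ and $V_\delta(x,z)=\|x-z\|^2_{M(z)}$ form a smooth additive design of some rate $\rho_c>\lambda$. Conversely, a smooth additive design of rate $\rho_c$ yields a CCM pair $(M,\mathrm D\kappa)$ of every rate $\lambda\in(0,\rho_c)$.

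*Proof.* Let $e=x-z$. For the converse, set $M(z)=\frac12\partial_x^2V_\delta(z,z)$, which is positive definite on $\mathcal X$ by (2a). In both directions, Taylor expansion gives $V_\delta=\|e\|^2_{M(z)}+O(\|e\|^3)$ and

$$\tfrac{d}{dt}V_\delta+2\lambda V_\delta=e^\top\mathcal L(M,A+B\,\mathrm D\kappa)\,e+O(\|e\|^3),$$

uniformly on $\mathcal Z$. The first claim follows by taking $\delta_{\rm loc}$ small, and the second by letting $e\to0$. ∎

### C. Integrability along the steady states

Suppose Assumption 1 holds and a CCM pair exists. At $(x,u_e(x))$ with $x\in\mathcal E$ we have $\dot M=0$, so $A+BK$ is Hurwitz. Its first $n-m$ rows are $\mathrm DF$, which therefore has full row rank. Near $\mathcal E$, the set $\{F=0\}$ is thus an $m$-dimensional manifold $\mathcal S$ with tangent spaces $\ker\mathrm DF$.

**Definition 3.** A gain $K$ is *integrable along* $\mathcal E$ if there is a smooth $\psi:\mathbb R^n\to\mathbb R^m$ such that

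$$K(x)\xi=\mathrm D\psi(x)\xi\qquad\text{for all }x\in\mathcal E,\ \xi\in\ker\mathrm DF(x).$$

## III. Additive feedback from a contraction metric

This section contains the main result. Section III-A develops the construction, Section III-B states the theorem and its consequence for the tube, and Section III-C discusses its scope.

### A. Proposed construction

We first write the gain as a Jacobian plus finitely many elementary terms. An *elementary term* is a matrix function

$$\omega\,(\mathrm Db\,Bb)\,a^\top,\qquad \omega(x)=a^\top f(x),\tag{4}$$

where $a\in\mathbb R^n$ is constant with $a^\top B=0$, and $b$ is a smooth $\mathbb R^m$-valued function that vanishes on $\{|\omega|<\omega_0\}$ for some $\omega_0>0$. Note that $\frac{d}{dt}a^\top x=\omega(x)$ for every input.

**Proposition 2.** Let Assumption 1 hold, and let $(M,K)$ be a CCM pair of rate $\lambda$ with $K$ integrable along $\mathcal E$. Then there is a CCM pair $(M,\bar K)$ of rate $\lambda$ in which $\bar K$ is the Jacobian of a smooth function plus finitely many elementary terms.

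*Proof.* We make the gain agree with a Jacobian at the steady states, then in the input directions, and finally decompose the remainder.

**Part I.** Steady states: Near $\mathcal E$, set

$$\Gamma=(K-\mathrm D\psi)\,\mathrm DF^\top(\mathrm DF\,\mathrm DF^\top)^{-1},$$

and extend $\Gamma$ by a cutoff. On $\mathcal E$, we have $F=0$, and $K-\mathrm D\psi$ vanishes on $\ker\mathrm DF$. Hence $\kappa_1=\psi+\Gamma F$ satisfies $\mathrm D\kappa_1=K$ on $\mathcal E$.

**Part II.** Input directions: Define

$$N=B^\top MB,\qquad\Theta=N^{-1}B^\top M,\tag{5}$$

so that $\Theta B=I$ and $MB=\Theta^\top N$. For $\sigma>0$, set

$$q=\eta-\eta_e(y),\qquad\varrho=\|q\|^2+\|F(y,\eta_e(y))\|^2,\qquad\Lambda=\varrho^\sigma q .$$

The zero set of $\varrho$ in $\mathcal X$ is $\mathcal E$. The map $\xi\mapsto\|\xi\|^{2\sigma}\xi$ is $C^1$ with zero derivative at the origin. Therefore $\Lambda$ is $C^1$, and $\mathrm D\Lambda=0$ on $\mathcal E$. Where $\varrho>0$,

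$$\mathrm D\Lambda\,B=\varrho^\sigma\big(I+2\sigma\,qq^\top/\varrho\big),\qquad\|qq^\top/\varrho\|\le1 .$$

Fix $\sigma$ so small that $\mathrm{He}(N\,\mathrm D\Lambda\,B)\succeq\varrho^\sigma N$ on $\mathcal X$. For $k>0$, let

$$\kappa_0=\kappa_1-k\Lambda,\qquad K_1=K+(\mathrm D\kappa_0-K)B\Theta .$$

Then

$$\mathcal L(M,A+BK_1)\preceq\mathcal L(M,A+BK)+\Theta^\top\big[\mathrm{He}\big(N(\mathrm D\kappa_1-K)B\big)-k\varrho^\sigma N\big]\Theta .$$

The first term in the bracket vanishes on $\mathcal E$. Thus the right-hand side is negative definite on a neighbourhood of $\mathcal E$ that does not depend on $k$. On the rest of $\mathcal X$, $\varrho$ has a positive lower bound, so the bracket is negative definite for large $k$. For such $k$, the continuous gain $K_1$ satisfies (3). The remainder

$$H=K_1-\mathrm D\kappa_0=(K-\mathrm D\kappa_0)(I-B\Theta)$$

satisfies $HB=0$ on $\mathcal X$ and $H=0$ on $\mathcal E$.

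**Part III.** Rank-one decomposition: Write row $i$ of $H$ as $(h^\top,0)$. For $\tau>0$, the symmetric matrix

$$R=\frac{hF^\top+Fh^\top-(h^\top F)I}{\|F\|^2+\tau}\qquad\text{satisfies}\qquad RF=\frac{\|F\|^2}{\|F\|^2+\tau}\,h .$$

Since $h$ is continuous and vanishes on $\mathcal E$, we have $RF\to h$ uniformly on $\mathcal X$ as $\tau\to0$.

The matrices $\bar a\bar a^\top$ with $\bar a=e_j+e_l$, $j\le l$, form a basis of the symmetric matrices. Expand $R$ in this basis and approximate its coefficients by polynomials. This shows that $H$ is a uniform limit of finite sums of terms $r(x)\,\omega(x)\,e_ia^\top$, with $r$ smooth, $a=(\bar a,0)$ and $\omega=a^\top f$.

**Part IV.** Elementary terms: For one such term, set

$$b_0=\Big(C+2\int_0^{\eta_i}r\,d\eta_i\Big)^{1/2},$$

with $C$ large enough that $b_0$ is smooth near $\mathcal X$. Then $b_0\,\partial_{\eta_i}b_0=r$.

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For a new parameter $\tau>0$, let $\chi(s)=\chi_0(\tau\log|s|)$, with $\chi(0)=0$, and let $b=\chi(\omega)b_0e_i$. This function vanishes for $|\omega|<e^{-2/\tau}$, and

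$$\omega\,\mathrm Db\,Bb=\big[\chi(\omega)^2\omega r+\omega\chi'(\omega)\,\chi(\omega)\,b_0^2\,\partial_{\eta_i}\omega\big]e_i .$$

We have $|(1-\chi(\omega)^2)\omega|\le e^{-1/\tau}$ and $|\omega\chi'(\omega)|\le\tau\|\chi_0'\|_\infty$. Hence the elementary term (4) tends uniformly to $r\omega e_ia^\top$ as $\tau\to0$.

Finally, approximate $\kappa_0$ in $C^1$ by a smooth function. The resulting gain $\bar K$ is arbitrarily close to $K_1$ and thus satisfies (3). ∎

Next, we replace one elementary term by a Jacobian. This changes the metric, and the following notion records the change. A metric $\tilde M$ is *$\varepsilon$-close* to $M$ if there is a continuous $g\ge0$ such that, on $\mathcal X$,

$$\|l\|_{\tilde M^{-1}}\le(1+\varepsilon)\|l\|_{M^{-1}}\quad\text{for all }l\text{ with }l^\top B=0,\tag{6a}$$

$$\|d\|_{\tilde M}\le(1+g)\|d\|_M\quad\text{for all }d\in\mathbb R^n,\tag{6b}$$

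and along every feasible trajectory

$$\int_{t_0}^{t_1}g(x(t))\,dt\le\varepsilon\,(1+t_1-t_0).\tag{6c}$$

**Proposition 3.** Suppose that $\big(M,\,K+\omega(\mathrm Db\,Bb)a^\top\big)$ is a CCM pair of rate $\lambda$, where the added term is elementary. For every $\varepsilon>0$, there is a CCM pair $(\tilde M,K+\mathrm D\tilde\kappa)$ of rate $\lambda$ with $\tilde\kappa$ smooth and $\tilde M$ $\varepsilon$-close to $M$.

*Proof.* Let $p\ge0$ be smooth and $1$-periodic with $\int_0^1p^2=1$. Its mean $\bar p$ can be made arbitrarily small by concentrating its support. For $\nu>0$, define

$$\tilde\kappa(x)=\omega(x)\,\beta(x),\qquad\beta(x)=p(\nu a^\top x)\,b(x).\tag{7}$$

Let $P_1$ and $P_2$ be periodic primitives of $p-\bar p$ and $p^2-1$. Below, $p$, $p'$, $P_1$ and $P_2$ are evaluated at $\nu a^\top x$. All terms $O(1/\nu)$ are uniform on $\mathcal Z$ for fixed $p$.

For an invertible matrix function $T(x)$, write $J^{[T]}=T^{-1}(JT-\dot T)$. The product rule gives

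$$T^\top\mathcal L(T^{-\top}MT^{-1},J)\,T=\mathcal L(M,J^{[T]}),\qquad (J^{[T]})^{[S]}=J^{[TS]}.\tag{8}$$

**Part I.** Removing the large derivative: Let $J_0=A+BK$, $J=J_0+B\,\mathrm D\tilde\kappa$ and $T=I+B\beta a^\top$. Since $a^\top B=0$, we have

$$T^{-1}=I-B\beta a^\top,\qquad T^{-1}B=B,\qquad a^\top T=a^\top,\qquad a^\top J_0=\mathrm D\omega .$$

Using $\mathrm D\tilde\kappa=\beta\,\mathrm D\omega+\omega\,\mathrm D\beta$, we obtain

$$T^{-1}J=J_0+\omega B\,(p\,\mathrm Db+\nu p'\,ba^\top),\qquad T^{-1}\dot T=B\,(p\,\dot b+\nu p'\omega\,b)\,a^\top .$$

The terms containing $\nu p'$ cancel in $J^{[T]}$, which leaves the identity

$$J^{[T]}=J_0+p\,G_1+p^2G_2,\tag{9}$$

$$G_1=J_0Bba^\top+\omega B\,\mathrm Db-B\dot b\,a^\top,\qquad G_2=\omega B(\mathrm Db\,Bb)a^\top .$$

Neither $G_1$ nor $G_2$ depends on $p$ or $\nu$. By hypothesis, $\mathcal L(M,J_0+G_2)\prec0$.

**Part II.** The quadratic term: Let $S=I+\nu^{-1}P_2\,B(\mathrm Db\,Bb)a^\top$. Then $S=I+O(1/\nu)$ and $\dot S=(p^2-1)G_2+O(1/\nu)$. The matrix (9) is bounded uniformly in $\nu$, so

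$$J^{[TS]}=J_0+G_2+p\,G_1+O(1/\nu).\tag{10}$$

**Part III.** The linear term: The matrix $G_1$ depends on $u$, which may vary as fast as $p$ does. We therefore bound this term instead of averaging it. It is bounded on $\mathcal Z$ and vanishes where $|\omega|<\omega_0$. Hence

$$\mathrm{He}(MG_1)\preceq2C\omega^2M\quad\text{on }\mathcal Z,$$

with $C>0$ independent of $p$ and $\nu$. The function $\varsigma=C\nu^{-1}\omega P_1$ satisfies

$$\varsigma=O(1/\nu),\qquad\dot\varsigma=C\omega^2(p-\bar p)+O(1/\nu).\tag{11}$$

From (10), (11) and $p\ge0$,

$$\begin{aligned}e^{2\varsigma}\mathcal L(e^{-2\varsigma}M,J^{[TS]})&=\mathcal L(M,J^{[TS]})-2\dot\varsigma M\\&\preceq\mathcal L(M,J_0+G_2)+2C\bar p\,\omega^2M+O(1/\nu).\end{aligned}$$

This is negative definite if we first choose $\bar p$ small and then $\nu$ large. By (8), the gain $K+\mathrm D\tilde\kappa$ satisfies (3) with

$$\tilde M=e^{-2\varsigma}(TS)^{-\top}M(TS)^{-1}.$$

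**Part IV.** Closeness: We have $TS=I+B\big(pb+O(1/\nu)\big)a^\top$. If $l^\top B=0$, then $l^\top TS=l^\top$, and so $\|l\|_{\tilde M^{-1}}=e^{\varsigma}\|l\|_{M^{-1}}$. This gives (6a) for large $\nu$.

Since $b$ vanishes where $|\omega|<\omega_0$, (6b) holds with $g=C_1\omega^2p+C_2/\nu$. Here $C_1$ is independent of $p$ and $\nu$, and $C_2$ is independent of $\nu$. Integrating (11) yields

$$\int_{t_0}^{t_1}g\,dt\le\big(C_1\bar p\max_{\mathcal X}\omega^2+O(1/\nu)\big)(t_1-t_0)+O(1/\nu).$$

The same order of choices gives (6c). ∎

### B. Theoretical analysis

**Theorem 1.** Consider system (1), let Assumption 1 hold, and let $\lambda>0$. The following statements are equivalent:

1. There is a smooth additive design of some rate $\rho_c>\lambda$.
2. There is a CCM pair $(M,K)$ of rate $\lambda$ with $K$ integrable along $\mathcal E$.

Given such a pair and any $\varepsilon>0$, the design can be chosen with $V_\delta(x,z)=\|x-z\|^2_{\tilde M(z)}$ and $\tilde M$ $\varepsilon$-close to $M$.

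*Proof.* Statement 1 implies statement 2 by Proposition 1, with $\psi=\kappa$.

For the converse, apply Proposition 2 and then remove the elementary terms one at a time using Proposition 3. Each step leaves the other terms unchanged, and the definition of an elementary term does not involve the metric. After finitely many steps the gain is a Jacobian, and Proposition 1 applies.

It remains to check closeness. Suppose the current metric is $\varepsilon_1$-close to $M$ with function $g_1$, where $\varepsilon_1<\varepsilon$. Let the next metric be $\varepsilon_2$-close to the current one with function $g_2$. Relative to $M$, it satisfies (6a) with the factor $(1+\varepsilon_1)(1+\varepsilon_2)$, and (6b) with $g_1+(1+g_1)g_2$. The constant in (6c) is at most $\varepsilon_1+(1+\max_{\mathcal X}g_1)\varepsilon_2$. A sufficiently small $\varepsilon_2$ thus keeps the total below $\varepsilon$. ∎

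We now turn to the tube. Let (1) be perturbed by an additive mismatch in $w\mathcal D$, with $\mathcal D$ compact and $w>0$. The scheme in [1] predicts the tube size by

$$\dot s=-\rho_cs+\tilde w_\delta(z,v,s),\qquad s(0)=0,$$

and tightens constraint $j$ by $c_js$. By [1, Ass. 10], $\tilde w_\delta$ must bound the contribution of the mismatch to $\frac d{dt}\sqrt{V_\delta}$. It must also be monotone: $\tilde w_\delta(x,v,s_2)\le\tilde w_\delta(z,v,s_1)$ whenever $0\le s_2\le s_1\le\sqrt{\delta_{\rm loc}}$ and $\sqrt{V_\delta(x,z)}\le s_1-s_2$.

For comparison, the tube associated with the original pair $(M,K)$ is, to first order in $w$,

$$s^\circ(t)=w\int_0^te^{-\lambda(t-\tau)}\gamma(z(\tau))\,d\tau,\qquad\gamma(z)=\max_{d\in\mathcal D}\|d\|_{M(z)} .$$

**Corollary 1.** Consider the design obtained in Theorem 1 from $(M,K)$ and $\varepsilon$. For all sufficiently small $w$, there is a function $\tilde w_\delta$ satisfying [1, Ass. 10] such that, along every feasible nominal trajectory,

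$$s(t)\le s^\circ(t)+\varepsilon\,(1+1/\lambda)\,w\max_{\mathcal X}\gamma .$$

For a constraint $l^\top x\le1$ with $l^\top B=0$, one can take $c_j\le(1+\varepsilon)\max_{\mathcal X}\|l\|_{M^{-1}}$.

*Proof.* Define $\tilde\gamma$ as $\gamma$, with $\tilde M$ in place of $M$. It is locally Lipschitz, so there is an $L>0$ with $\tilde\gamma(x)-\tilde\gamma(z)\le L\sqrt{V_\delta(x,z)}$ for $z\in\mathcal X$ and $V_\delta(x,z)\le\delta_{\rm loc}$. As in [1, Prop. 2], set

$$\tilde w_\delta(z,v,s)=w\,(\tilde\gamma(z)+Ls).$$

The mismatch bound follows from the Cauchy–Schwarz inequality, and monotonicity follows from the choice of $L$. For $wL\le\rho_c-\lambda$, (6b) gives

$$s(t)\le s^\circ(t)+w\max_{\mathcal X}\gamma\int_0^te^{-\lambda(t-\tau)}g(z(\tau))\,d\tau .$$

The last integral equals $\int_0^\infty\lambda e^{-\lambda r}\int_{\max(0,t-r)}^tg\,d\tau\,dr$, which is at most $\varepsilon(1+1/\lambda)$ by (6c). Finally, $l^\top(x-z)\le\|l\|_{\tilde M(z)^{-1}}\sqrt{V_\delta(x,z)}$, so the bound on $c_j$ follows from (6a). ∎

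### C. Discussion

**Remark 1.** Theorem 1 is an existence result. It gives no useful lower bound on $\delta_{\rm loc}$ or on the admissible disturbance size, and the tightening of constraints on $\eta$ and $u$ can be large. The nominal signal $v=u-\kappa(z)$ must also cancel the ridges (7), so a piecewise constant $v$ may need a very short sampling time. The terminal ingredients and initial feasibility remain hypotheses of [1, Thm. 3].

**Remark 2.** If $\mathcal E$ is empty, then Assumption 1 and integrability hold trivially. In this case every CCM rate is achieved by an additive design, for any number of inputs. Moreover, since (3) is strict, the feedback in Theorem 1 can always be replaced by a polynomial that is sufficiently close in $C^1$.

## IV. Special cases

For one or two inputs, the topology of $\mathcal E$ gives conditions that do not refer to a particular gain.

### A. Single-input systems

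An *isola* is a subset of $\mathcal E$ that is homeomorphic to a circle.

**Corollary 2.** Let $m=1$ and let Assumption 1 hold. If there is an isola, no additive design exists, smooth or not. If there is no isola, a smooth additive design of some rate $\rho_c>\lambda$ exists if and only if a CCM pair of rate $\lambda$ exists.

*Proof.* Suppose there are both an isola and an additive design. By (2b), the function $u_e-\kappa$ is continuous on the isola. It is not injective in any neighbourhood of a maximizer. Hence there are arbitrarily close steady states $x\ne z$ with the same value $v$ of $u_e-\kappa$. Both remain at rest under this $v$, which contradicts (2).

Now suppose there is no isola, and let $(M,K)$ be a CCM pair. Keep the finitely many components of the curve $\mathcal S$ that meet $\mathcal E$. From each component that is a circle, delete a point outside $\mathcal E$. What remains is a union of open intervals, on which the one-form $K\,dx$ has a primitive. Extending this primitive from a neighbourhood of the compact set $\mathcal E$ in $\mathcal S$ to $\mathbb R^n$ gives $\psi$. The claim follows from Theorem 1. ∎

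**Remark 3.** Additive feedback can achieve arbitrary rates without feedback linearizability. Consider

$$\dot x_1=x_2+x_3^2,\qquad\dot x_2=x_3,\qquad\dot x_3=u,$$

with $\mathcal Z=\mathcal X\times[-\frac14,\frac14]$ and any compact $\mathcal X$. This system is not static feedback linearizable, because $\mathrm{span}\{e_3,\,e_2+2x_3e_1\}$ is not involutive.

In the variational coordinates $\xi=(\delta x_1-2x_3\delta x_2,\ \delta x_2,\ \delta x_3)$, we have

$$\dot\xi_1=(1-2u)\xi_2,\qquad\dot\xi_2=\xi_3,\qquad\dot\xi_3=\delta u,$$

with $1-2u\in[\frac12,\frac32]$. Set $\zeta_2=\xi_2+k_1\xi_1$, $\zeta_3=\xi_3+k_2\zeta_2$ and $\delta u=-k_3\zeta_3$. Choose $k_1>2\lambda$, then $k_2$ large, and then $k_3$ large. The metric $\xi_1^2+\zeta_2^2+\zeta_3^2$ then satisfies (3). The steady states lie on the $x_1$-axis, so Corollary 2 applies for every $\lambda>0$.

### B. Systems with two inputs

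We use the following result of Duistermaat and Hörmander [13, Thm. 6.4.1]. If a compact set contains no complete orbit of a smooth vector field $X$, then there is a smooth function $\phi$ with $X\phi=1$ on this set. By the Poincaré–Bendixson theorem, this applies to every compact subset of an open disc on which $X$ has no zero, since a periodic orbit would enclose a zero.

**Corollary 3.** Let $m=2$, let Assumption 1 hold, and let $\mathcal E$ be homeomorphic to a closed disc. Then a smooth additive design of some rate $\rho_c>\lambda$ exists if and only if a CCM pair of rate $\lambda$ exists.

*Proof.* By Theorem 1, it suffices to turn a CCM pair $(M,K)$ into one whose gain is integrable along $\mathcal E$. We use $N$ and $\Theta$ from (5).

**Part I.** A frame: Let $x\in\mathcal E$, and let $\xi\in\ker\mathrm DF(x)$ satisfy $\Theta\xi=0$. Then $(A+BK)\xi\in\mathrm{im}\,B$ and $\xi^\top MB=0$. Evaluating (3) at $(x,u_e(x))$ gives $2\lambda\|\xi\|_M^2\le0$, so $\xi=0$. Thus $\Theta$ is invertible on the tangent spaces of $\mathcal S$ near $\mathcal E$.

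By the Schoenflies theorem, $\mathcal E$ has arbitrarily small neighbourhoods in $\mathcal S$ that are open discs. On such a disc, define tangent vector fields $X_1,X_2$ by $\Theta X_j=e_j$.

**Part II.** The function $\psi$: Choose $\psi_1$ with $X_1\psi_1>0$ on $\mathcal E$. The field

$$Y=(X_1\psi_1)X_2-(X_2\psi_1)X_1$$

has no zero on a smaller open disc around $\mathcal E$. Hence we can choose $\psi_2$ with $Y\psi_2>0$ on $\mathcal E$.

On $\mathcal E$, the matrix $G=[X_j\psi_i]_{i,j}$ has determinant $Y\psi_2>0$. After multiplying $\psi_2$ by a small positive number, its trace is also positive, so $-G$ is Hurwitz. Furthermore, $G\Theta\xi=\mathrm D\psi\,\xi$ for tangent vectors $\xi$. Extend $\psi$ and $G$ smoothly, and interpolate between $G$ and $I$ by a cutoff near $\mathcal E$. Then $-G$ is Hurwitz everywhere.

**Part III.** The new pair: Let $N'\succ0$ solve $\mathrm{He}(N'G)=I$, and set

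$$M'=M+\Theta^\top(N'-N)\Theta=(I-B\Theta)^\top M(I-B\Theta)+\Theta^\top N'\Theta\succ0 .$$

Since $M'B=\Theta^\top N'$, we have

$$\mathcal L(M',A-kBG\Theta)=\mathcal L(M',A)-k\,\Theta^\top\Theta .$$

On $\ker\Theta$, the quadratic form of $\mathcal L(M',A)$ equals that of $\mathcal L(M,A+BK)$ and is negative definite. By compactness, $(M',-kG\Theta)$ is a CCM pair of rate $\lambda$ for large $k$. Its gain is integrable along $\mathcal E$, with the function $-k\psi$. ∎

## V. Case study: a lower bound for a rotor

The following example shows that a large oscillating term in $\kappa$ can be necessary. Consider

$$\dot y=\eta\begin{bmatrix}0&-1\\1&0\end{bmatrix}y+(1-\|y\|^2)\,y,\qquad\dot\eta=u,$$

with $y\in\mathbb R^2$. In polar coordinates, this reads

$$\dot r=(1-r^2)r,\qquad\dot\theta=\eta,\qquad\dot\eta=u .$$

For $\Omega\ge1$, we impose

$$\mathcal Z_\Omega=\{0.9\le r\le1.1,\ \ \Omega\le\eta\le2\Omega,\ \ |u|\le\Omega\}.$$

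The radial variation decays at rate $3r^2-1>1$. The gain $\delta u=-4\,\delta\theta-4\,\delta\eta$ is smooth on the annulus and places the other two eigenvalues at $-2$. A constant metric in $(\delta r,\delta\theta,\delta\eta)$ therefore gives a CCM pair of rate one that is *independent of $\Omega$*. There are no steady states, so Theorem 1 provides an additive design for every $\Omega$.

**Theorem 2.** Consider the rotor with constraint set $\mathcal Z_\Omega$.

1. Let $\kappa\in C^1$ belong to an additive design of rate $\rho_c\ge1$, and let $\bar\kappa(\eta)$ be its mean over $\theta$ at $r=1$. With maxima taken over $r=1$, all $\theta$ and $\eta\in[\Omega,2\Omega]$,

$$\max|\kappa-\bar\kappa|\ge\frac\Omega2,\qquad\sqrt{\kappa_{\max}c_{\delta,u}}\ \ge\ \max\|\mathrm D\kappa\|\ \ge\ \frac\Omega\pi .\tag{12}$$

2. There are constants $\alpha$ and $\Omega_0$ such that, for all $\Omega\ge\Omega_0$, the feedback $\kappa=-2\alpha\eta+\alpha\Omega\sin\theta$ belongs to a smooth additive design of rate greater than one. Its gain is $O(\Omega)$.

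*Proof.* The lower bound uses the classical fact that the velocity of an autonomous system solves its variational equation, compare [14].

**Part I.** Mean damping: The cylinder $r=1$ is invariant for all inputs. On it, the closed-loop variational equation is

$$\tfrac d{dt}\delta\theta=\delta\eta,\qquad\tfrac d{dt}\delta\eta=\partial_\theta\kappa\,\delta\theta+\partial_\eta\kappa\,\delta\eta.\tag{13}$$

Integrating (2b), using (2a), and differentiating with respect to the initial state shows that all solutions of (13) are $O(e^{-t})$ along feasible trajectories.

Rotation at any constant speed $\eta\in[\Omega,2\Omega]$ is feasible. Along it, the transition matrix of (13) has determinant $\exp\int\partial_\eta\kappa\,dt=O(e^{-2t})$. Averaging over full revolutions gives

$$\bar\kappa'(\eta)\le-2\qquad\text{for }\eta\in[\Omega,2\Omega].\tag{14}$$

**Part II.** Lower bound: Suppose $\max|\kappa-\bar\kappa|<\Omega/2$. Apply the constant $v=-\bar\kappa(3\Omega/2)$, and let $\varphi=\bar\kappa+v$. By (14), $\varphi$ is strictly decreasing, with $\varphi(\Omega)\ge\Omega$ and $\varphi(2\Omega)\le-\Omega$. Hence

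$$\mathcal I=\{\eta\in[\Omega,2\Omega]\mid|\varphi(\eta)|\le\Omega/2\}$$

is an interval, with $\varphi=\Omega/2$ at its left end and $\varphi=-\Omega/2$ at its right end. On the cylinder, the closed loop satisfies

$$\dot\eta=u=\varphi(\eta)+(\kappa-\bar\kappa).$$

At both ends of $\mathcal I$, this derivative points strictly inwards, and on $\mathcal I$ we have $|u|<\Omega$. A trajectory starting with $\eta\in\mathcal I$ is therefore feasible for all time.

Since $v$ is constant, $(\dot\theta,\dot\eta)$ solves (13) and must tend to zero. This contradicts $\dot\theta\ge\Omega$ and proves the first inequality in (12).

The mean distance from a point on the unit circle, measured along the circle, is $\pi/2$. Thus $|\kappa-\bar\kappa|\le\frac\pi2\max|\partial_\theta\kappa|$, which gives $\max\|\mathrm D\kappa\|\ge\Omega/\pi$. Finally, (2) implies $\|\mathrm D\kappa\|^2\le\kappa_{\max}c_{\delta,u}$ on $\mathcal X$.

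**Part III.** Upper bound: For the stated feedback, the radial variation is decoupled. Set

$$b=\alpha\Omega/\eta\in[\alpha/2,\alpha],\qquad\zeta=\delta\eta-b\sin\theta\,\delta\theta .$$

Direct differentiation gives

$$\tfrac d{dt}\delta\theta=\zeta+b\sin\theta\,\delta\theta,\qquad\dot\zeta=-(2\alpha+b\sin\theta)(\zeta+b\sin\theta\,\delta\theta)+\frac{bu}{\eta}\sin\theta\,\delta\theta .$$

In the coordinates $(\alpha\,\delta\theta,\zeta)$, the system matrix is $\alpha J_\mu+W(\theta,b)$, where

$$J_\mu=\begin{bmatrix}0&1\\-\mu&-2\end{bmatrix},\qquad\mu=\frac1{\alpha^2}\Big(\frac{b^2}2-\frac{bu}\eta\sin\theta\Big),$$

$$W=\begin{bmatrix}b\sin\theta&0\\-2b\sin\theta+\frac{b^2}{2\alpha}\cos2\theta&-b\sin\theta\end{bmatrix}.$$

Since $|u/\eta|\le1$, we have $\mu\in[\frac1{16},1]$ for $\alpha\ge16$. On this interval,

$$Q=\begin{bmatrix}2&1\\1&1\end{bmatrix}\qquad\text{satisfies}\qquad\mathrm{He}(QJ_\mu)=-\begin{bmatrix}2\mu&\mu\\\mu&2\end{bmatrix}\prec0 .$$

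Fix $\alpha\ge16$ such that $\alpha\,\mathrm{He}(QJ_\mu)\preceq-4Q$ for all these $\mu$.

The matrix $W$ has zero mean in $\theta$, so $S=I+\eta^{-1}\int_0^\theta W(\theta',b)\,d\theta'$ is periodic in $\theta$. On $\mathcal Z_\Omega$, we have $S=I+O(1/\Omega)$ and $\partial_\eta S=O(1/\Omega^2)$, and hence $\dot S=W+O(1/\Omega)$. Therefore

$$(\alpha J_\mu+W)^{[S]}=\alpha J_\mu+O(1/\Omega).$$

For large $\Omega$, (8) and the radial contraction give a CCM pair of rate one with gain $\mathrm D\kappa$. Proposition 1 completes the proof. ∎

If the speed range is extended to include zero, the original CCM pair remains valid. The rest positions then form an isola, so by Corollary 2 no additive design exists.

## VI. Conclusion

For smooth systems with a constant input matrix and compact constraints that satisfy Assumption 1, a CCM gain can be replaced by an additive feedback without loss of rate as soon as it is integrable along the steady states. With one input and no isola, or two inputs and a disc of steady states, the additive structure of [1] therefore reaches every CCM rate. Its cost in gain can be arbitrarily large, and for the rotor we have determined the exact order. State-dependent input matrices, and topological criteria for three or more inputs, are not settled here.

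## References

[1] J. Köhler, R. Soloperto, M. A. Müller, and F. Allgöwer, "A computationally efficient robust model predictive control framework for uncertain nonlinear systems – extended version," arXiv:1910.12081.

[2] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] S. Singh, A. Majumdar, J.-J. Slotine, and M. Pavone, "Robust online motion planning via contraction theory and convex optimization," in *Proc. IEEE ICRA*, 2017.

[4] A. Sasfi, M. N. Zeilinger, and J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, vol. 155, 2023.

[5] "A tight tube MPC framework via robust control contraction metrics without online geodesics," arXiv:2612.14738, 2026.

[6] A. Pavlov, N. van de Wouw, and H. Nijmeijer, *Uniform Output Regulation of Nonlinear Systems: A Convergent Dynamics Approach*. Birkhäuser, 2006.

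[7] M. Zamani and P. Tabuada, "Backstepping design for incremental stability," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[8] Y. Kawano and K. Kashima, "An LMI framework for contraction-based nonlinear control design by derivatives of Gaussian process regression," *Automatica*, vol. 151, 2023.

[9] W. T. Baumann and W. J. Rugh, "Feedback control of nonlinear systems by extended linearization," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[10] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[11] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

[12] T. Buckmaster and V. Vicol, "Nonuniqueness of weak solutions to the Navier–Stokes equation," *Ann. of Math.*, vol. 189, 2019.

[13] J. J. Duistermaat and L. Hörmander, "Fourier integral operators. II," *Acta Math.*, vol. 128, 1972.

[14] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.
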